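\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\I}{\mathcal I}
\newcommand{\Z}{\mathbb Z}
\newcommand{\wC}{\widetilde C}
\newcommand{\hm}{\widehat m}

\begin{document}
\title{\Large Sequential Cross-Validation Over All Bandwidths: Limit Laws,
a Sharp Moment Condition and Random Time Horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
We study the sequentially cross-validated bandwidth of a kernel predictor under
local alternatives and stationary martingale difference errors. Steland (2012)
considered finitely many bandwidths proportional to the time horizon $T$, assuming
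eight moments and mixing rates. We prove a functional central limit theorem for the
criterion, jointly in time and bandwidth, under ergodicity and a finite variance.
The limit contains a quadratic term that is missing from the earlier statement.

We then minimize over all bandwidths $1\le h\le\infty$. If
$E\epsilon_1^2\log\log\log\log|\epsilon_1|<\infty$, the ratio of $T$ to the global
minimizer converges in law to the almost surely unique minimizer of the limit
process. The fourfold logarithm cannot be replaced by any function of smaller
order, although a finite variance suffices for independent errors. The limit
theorems extend to random horizons $\tau_a$ such that $\tau_a/a$ has a positive
random limit in probability, whatever their dependence on the data.}

\section{INTRODUCTION}

A kernel smoother that uses only past observations serves both as a predictor and
as a statistic for detecting a change in the mean. Its bandwidth can be chosen by
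minimizing the prediction errors accumulated so far. This is a sequential form of
one-sided cross-validation, cf.\ Hart and Yi (1998), and Steland (2010) proved
consistency results for it. The distribution theory was taken up by Steland (2012).
The main result there, Theorem 4.3, is a functional central limit theorem for the
criterion at a bandwidth $h\sim T/\xi$. It assumes martingale difference errors
with eight moments and summability conditions on the $\alpha$-mixing coefficients,
and it is applied to minimization over a fixed finite set of values of $\xi$.

Related questions have since been studied in forecasting. Hirano and Wright (2022)
derive asymptotic approximations for cross-validated estimation windows, and for
the resulting forecasts, under local parameter instability. Theirs is the closest
later work on the scale $h\asymp T$. Giraitis, Kapetanios and Price (2013) expand
the criterion uniformly over wide ranges of smaller bandwidths when the noise is a
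linear process. For two-sided trend estimation with martingale difference errors
having more than eight moments, see Benhenni, Girard and Louhichi (2020).

Here we ask when cross-validation, with no restriction of the search to a given
order of $T$, selects a bandwidth of order at least $T$, and what its limit law is.
Theorem \ref{th:local} removes the mixing conditions and the higher moments from
Steland's theorem, makes it locally uniform in $\xi$, and corrects its limit. Our
main result, Theorem \ref{th:main}, gives the limit law of the global minimizer.
Theorem \ref{th:sharp} shows that its moment condition is optimal for every kernel
in the class considered. To our knowledge these last two results are new. We do
not treat serially correlated errors or discontinuous kernels.

The iterated logarithms come from the behavior of quadratic variation along random
partitions. Taylor (1972) found the exact variation function $x^2/\log\log(1/x)$ of
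Brownian motion. Monroe (1976) constructed a continuous martingale whose quadratic
sums diverge along refining partitions. Our upper bound uses a dyadic covering of
Taylor's type, and our counterexample is a quantitative, stationary instance of
Monroe's phenomenon. Both are proved in full below.

The model is that of Steland (2012), with the known in-control mean subtracted:
\[
 Y_n=Y_{Tn}=T^{-1/2}\delta(n/T)+\epsilon_n,\qquad 1\le n\le T,
\]
where $\delta$ is bounded and Riemann integrable on $[0,1]$. Let
$\F_n=\sigma(\epsilon_i:i\le n)$, $\log_1x=\log(x\vee e)$ and
$\log_{k+1}=\log_1\circ\log_k$. We use two conditions on the errors.
\begin{itemize}
\item[(E)] $\{\epsilon_n:n\in\Z\}$ is a strictly stationary and ergodic martingale
difference sequence with $\sigma^2=E\epsilon_1^2\in(0,\infty)$.
\item[(M)] Either $E\epsilon_1^2\log_4|\epsilon_1|<\infty$, or
$E(\epsilon_1^2|\F_0)$ is bounded.
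\end{itemize}
Steland's assumptions imply both. Both also hold for centered i.i.d.\ errors with
a positive finite variance.

Section 2 defines the procedure, and Section 3 provides maximal inequalities for
quadratic forms. The limit theorems and the counterexample are in Section 4.
Section 5 treats random horizons.

\section{SEQUENTIAL CROSS-VALIDATION}

Fix $0<\gamma<s_0<1$ and put $n_0=\fl{T\gamma}$, $n_1=\fl{Ts_0}$. For
$h\in[1,\infty]$ the predictor of $Y_i$ is
\[
 \hm_{h,-i}=\frac{U_i}{D_i},\qquad
 U_i=\sum_{j=n_0}^{i-1}K\Big(\frac{i-j}h\Big)Y_j,\qquad
 D_i=\sum_{k=1}^{i-n_0}K(k/h).
\]
The value $h=\infty$ gives the running mean. Up to a term free of $h$, the
cross-validation criterion $T^{-1}\sum_{i=n_1}^{\fl{Ts}}(Y_i-\hm_{h,-i})^2$ equals
\[
 C_{T,s}(h)=\frac1T\sum_{i=n_1}^{\fl{Ts}}\big(\hm_{h,-i}^2-2Y_i\hm_{h,-i}\big),
 \qquad s\in[s_0,1].
\]
We write $\wC_T(s,\xi)=TC_{T,s}(T/\xi)$ for $0\le\xi\le T$. The kernel satisfies
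one of the following conditions.
\begin{itemize}
\item[(K1)] $K:[0,\infty)\to[0,\infty)$ is Lipschitz continuous and $K(0)>0$.
\item[(K2)] $K$ is nonincreasing, $K(1)>0$, $K(x)<K(0)$ for $x>0$, and
$K(x)=\int(y-x)_+\,\mu(dy)$ for a signed measure $\mu$ on $(0,\infty)$ with
$\int(1+y^2)\,|\mu|(dy)<\infty$.
\end{itemize}
Condition (K1) covers all kernels of Steland (2012). Condition (K2) is used for
global minimization. It implies (K1), $\int K<\infty$ and $K(x)=O(1/x)$. The
measure $\mu$ is the second derivative of $K$. Examples are the exponential and
Gaussian kernels, and the triangular and Epanechnikov kernels scaled so that
$K(1)>0$.

Under (K2), $\wC_T(s,\cdot)$ is continuous on $[0,T]$. Let $\xi_T^*(s)$ be its
smallest minimizer. The cross-validated bandwidth is
$h_T^*(s)=T/\xi_T^*(s)\in[1,\infty]$.

\section{PRELIMINARIES AND MAXIMAL INEQUALITIES FOR QUADRATIC FORMS}

The symbol $\lesssim$ denotes an inequality up to a constant factor. Weak
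convergence $\Rightarrow$ of processes refers to the supremum norm, and all limits
are continuous. Under (E), the martingale invariance principle (Billingsley, 1968,
Theorem 23.1) and the ergodic theorem give
\begin{equation}\label{fclt}
 \frac1{\sqrt T}\sum_{i=1}^{\fl{Tu}}Y_i\Rightarrow
 X(u)=\int_0^u\delta(v)\,dv+\sigma B(u),\qquad
 \sup_{u\le1}\Big|\frac1T\sum_{i=1}^{\fl{Tu}}Y_i^2-\sigma^2u\Big|\overset P\to0,
\end{equation}
where $B$ is a standard Brownian motion.

Extend a vector $a=(a_1,\dots,a_T)$ by zeros to $\Z$, and let $\|a\|$ be its
Euclidean norm. For an integer interval $J\subset[1,T]$ put $a_J=a1_J$. Define
\[
 \beta_r(a)=\sum_{j<i}\Big(1-\frac{i-j}r\Big)_+a_ia_j\quad(r>0),\qquad
 V_r(a)=\frac1r\sum_{i\in\Z}(a_{i+1}+\dots+a_{i+r})^2\quad(r\in\mathbb N),
\]
\[
 \beta_T^*(b;a)=\sup_{r\le b}\max_J|\beta_r(a_J)|,\qquad
 \omega_T(b;a)=\max_{|J|\le b}\Big|\sum_{i\in J}a_i\Big|.
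\]
Then $V_r(a)=\|a\|^2+2\beta_r(a)\le r\|a\|^2$, and $\sqrt{V_r}$ is a seminorm. We
have $\beta_r=0$ for $r\le1$. As $r\beta_r$ is affine between integers, $\beta_r$
is a convex combination of $\beta_{\fl r}$ and $\beta_{\lceil r\rceil}$ for
$r\ge1$. It therefore suffices to bound $\beta_r$ for integer $r$.

\begin{lemma}
For $r\in\mathbb N$ and vectors $a,a'$, with $\Delta=V_1(a')\vee V_r(a')$,
\begin{align}
 V_r(a_J)&\le V_r(a)+2\omega_T(r;a)^2,\label{d1}\\
 V_r(a)&\le12\max_{2^j\le r}V_{2^j}(a),\label{d2}\\
 |\beta_r(a_{[m,n]})|&\le|\beta_r(a_{[1,n]})|+|\beta_r(a_{[1,m-1]})|
   +\omega_T(r;a)^2,\label{d3}\\
 |\beta_r(a+a')-\beta_r(a)|&\le
   \Delta+2\{\Delta(\|a\|^2+2|\beta_r(a)|)\}^{1/2}.\label{d4}
\end{align}
\end{lemma}

\begin{proof}
Only $r-1$ windows of length $r$ contain two given neighboring integers. Applied
to the two ends of $J$, this gives \eqref{d1}. Applied to the cross term in
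$V_r(a_{[1,m-1]}+a_{[m,n]})$, it gives \eqref{d3}. Splitting each window according
to the binary expansion of $r$ yields
$\sqrt{rV_r}\le\sum_{2^j\le r}\sqrt{2^jV_{2^j}}$, and \eqref{d2} follows. Finally,
\eqref{d4} follows from $2\beta_r=V_r-V_1$ and the seminorm property.
\end{proof}

\begin{lemma}\label{le:bdd}
If $a_1,\dots,a_T$ are martingale differences with conditional variances at most
$v^2$, then $E\sup_{r\le b}\max_n|\beta_r(a_{[1,n]})|\le4v^2\sqrt{Tb}$.
\end{lemma}

\begin{proof}
For noninteger $r$, the derivative
$\partial_r\beta_r(a_{[1,n]})=r^{-2}\sum_{i\le n}a_i\sum_{1\le k<r}ka_{i-k}$ is a
martingale in $n$ with second moment at most $v^4T/r$. Apply Doob's inequality and
integrate over $0<r<b$.
\end{proof}

The next lemma shows that, without any bound on the increments, maximizing over
$n$ window lengths costs only a factor $\log_3n$. We use Skorohod's embedding
(Hall and Heyde, 1980, Theorem A.1): a square integrable martingale $(S_i)$ with
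$S_0=0$ has the law of $(B(t_i))$, where $B$ is a Brownian motion with respect to
some filtration and $0=t_0\le t_1\le\cdots$ are stopping times with $Et_i=ES_i^2$.

\begin{lemma}\label{le:max}
Let $a_1,\dots,a_T$ be martingale differences with $\theta=E\|a\|^2<\infty$. Let
$M\ge2$ and $r_1,\dots,r_n$ be positive integers with $\log n\le2^M$. Then, with an
absolute constant,
\[
 P\Big(\max_{j\le n}V_{r_j}(a)>\eta\Big)\lesssim\eta^{-1}(\theta\log M+M^{-1}),
 \qquad0<\eta\le1.
\]
\end{lemma}

\begin{proof}
Embed the partial sums. Since $P(t_T>1)\le\theta$, we may replace each $t_i$ by
$t_i\wedge1$. Put $\tau=t_T\wedge1$. There are $r$ partitions of $\Z$ into blocks
of length $r$, and $V_r(a)$ is the average over them of the sum of squared block
sums. Each such sum has the form $\sum_I(\Delta_IB)^2$, where stopping times
divide $[0,\tau]$ into the intervals $I$. Put $\lambda=2^{-M}$ and write
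$x^2=g(x)+(|x|-\lambda)_+^2$.

The derivative $g'$ is Lipschitz, $|g'|\le2\lambda$ and $g''\le2$. By It\^o's
formula, the contribution of $g$ to $V_{r_j}(a)$ is at most $\tau+Z_j$, where $Z_j$
is a stochastic integral over $[0,1]$ with integrand bounded by $2\lambda$. Thus
$Ee^{zZ_j}\le e^{2\lambda^2z^2}$ for real $z$, and
\[
 E\max_j|Z_j|\le2\lambda\sqrt{2\log 2n}\lesssim2^{-M/2}.
\]

For the other term let $O_{mk}$, $0\le k<2^m$, be the oscillation of $B$ on
$[k2^{-m},(k+2)2^{-m}]$. Assign $I$ to $(m,k)$ if $2^{-m-1}<|I|\le2^{-m}$ and its
left endpoint lies in $[k2^{-m},(k+1)2^{-m})$. At most two intervals of a partition
are assigned to the same pair. Hence, for $L>0$ and all partitions of $[0,\tau]$
simultaneously,
\[
 \sum_I(|\Delta_IB|-\lambda)_+^2\le2L\tau
 +2\sum_{m=0}^{3M}\sum_k(O_{mk}^2-L2^{-m})_+
 +2\lambda^{-2}\sum_{m>3M}\sum_kO_{mk}^4.
\]
Since $P(2^mO_{mk}^2>x)\le2e^{-x/16}$, the right side has mean
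$\lesssim L\theta+Me^{-L/16}+2^{-M}$. Take $L=32\log M$ and use Markov's inequality.
\end{proof}

Call random variables $Z_T(c)$ \emph{negligible} if
$\lim_{c\downarrow0}\limsup_TP(|Z_T(c)|>\eta T)=0$ for every $\eta>0$. By
\eqref{fclt}, $\omega_T(cT;Y)^2$ is negligible and $\omega_T(T;Y)^2=O_P(T)$. The
same holds for $\epsilon$.

\begin{theorem}\label{th:beta}
Under (E) and (M), $\beta_T^*(cT;Y)$ is negligible and $\beta_T^*(\infty;Y)=O_P(T)$.
\end{theorem}

\begin{proof}
We first show that $\beta_T^*(cT;\epsilon)$ is negligible. For bounded conditional
variances this follows from Lemma \ref{le:bdd} and \eqref{d3}. So assume the moment
condition, and put
\[
 \epsilon_i^v=\epsilon_i1_{\{|\epsilon_i|>v\}}
  -E(\epsilon_i1_{\{|\epsilon_i|>v\}}|\F_{i-1}),\qquad
 t(v)=E\epsilon_1^21_{\{|\epsilon_1|>v\}}.
\]
We claim that for $0<\eta\le1$
\begin{equation}\label{tail}
 \lim_{v\to\infty}\sup_TP\Big(\max_{r\le T}\max_JV_r(\epsilon^v_J)>\eta T\Big)=0.
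\end{equation}
By \eqref{d1}, \eqref{d2} and Doob's inequality, it suffices to consider $J=[1,T]$
and the powers of two $r_0>r_1>\cdots$ in $[1,T]$. Note that $r_j\le2^{-j}T$ and
$EV_{r_j}(\epsilon^v)\le Tt(v)$. Define
\[
 M_l=2^{2^l},\qquad \nu_l=2^{2^{M_l}},\qquad w_l=2^{\nu_{l-1}/8}.
\]
Then $\log_4w_l\asymp2^l$, so that
\begin{equation}\label{sum}
 \sum_l2^lt(w_l)=E\Big(\epsilon_1^2\sum_{l:\,w_l<|\epsilon_1|}2^l\Big)
 \lesssim E\epsilon_1^2\log_4|\epsilon_1|<\infty.
\end{equation}
For $\nu_{l-1}<j\le\nu_l$ write $\epsilon^v=\epsilon^{v\vee w_l}+z^l$. The
martingale differences $z_i^l$ have conditional variances at most $w_l^2$. For all
$l$ they are bounded in modulus by
$e_i=|\epsilon_i|1_{\{|\epsilon_i|>v\}}+E(|\epsilon_i|1_{\{|\epsilon_i|>v\}}|\F_{i-1})$,
and $Ee_i^2\le4t(v)$. Therefore
\[
 V_{r_j}(\epsilon^v)\le2V_{r_j}(\epsilon^{v\vee w_l})+2\|e\|^2+4|\beta_{r_j}(z^l)|.
\]
To the first term apply Lemma \ref{le:max} with $a=T^{-1/2}\epsilon^{v\vee w_l}$
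and $M=M_l$. For the last term, Lemma \ref{le:bdd} gives
$E\max_{j>\nu_{l-1}}|\beta_{r_j}(z^l)|\le4T2^{-\nu_{l-1}/4}$. Thus, for every $l_0$,
\[
 \eta P\Big(\max_jV_{r_j}(\epsilon^v)>\eta T\Big)\lesssim\nu_{l_0}t(v)
 +\sum_{l>l_0}\big(2^lt(w_l)+M_l^{-1}+2^{-\nu_{l-1}/4}\big).
\]
Let $v\to\infty$ and then $l_0\to\infty$. By \eqref{sum}, this proves \eqref{tail}.

For fixed $v$ the sequence $\epsilon-\epsilon^v$ is bounded, so
$\beta_T^*(cT;\epsilon-\epsilon^v)$ is negligible by Lemma \ref{le:bdd},
\eqref{d3} and the invariance principle. Moreover
$E\|\epsilon-\epsilon^v\|^2\le\sigma^2T$ for all $v$. Now \eqref{d4} and
\eqref{tail} show that $\beta_T^*(cT;\epsilon)$ is negligible.

The drift $d=Y-\epsilon$ satisfies $V_r(d_J)\le r\|\delta\|_\infty^2$, so
\eqref{d4} gives the first assertion. The second follows from the first, because
$V_r(Y_J)\le(1+1/c)\,\omega_T(T;Y)^2$ for $r\ge cT$.
\end{proof}

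\section{ASYMPTOTIC THEORY FOR SEQUENTIAL CROSS-VALIDATION}

For $\xi\ge0$ and $u,s\in[s_0,1]$ define
\[
 N_\xi(u)=\int_0^{u-\gamma}K(\xi x)\,dx,\qquad
 I_\xi(u)=\frac1{N_\xi(u)}\int_\gamma^uK(\xi(u-v))\,dX(v),
\]
\begin{equation}\label{limit}
 \C(s,\xi)=\int_{s_0}^sI_\xi(u)^2\,du-2\int_{s_0}^sI_\xi(u)\,dX(u).
\end{equation}

\subsection{The Criterion for Large Bandwidths}

\begin{theorem}\label{th:local}
Assume (E) and (K1). Then $I$ and $\C$ have jointly continuous versions, and for
every $A<\infty$
\[
 \big(\sqrt T\,\hm_{T/\xi,-\fl{Ts}},\ \wC_T(s,\xi)\big)\Rightarrow
 \big(I_\xi(s),\ \C(s,\xi)\big)
\]
as processes indexed by $(s,\xi)\in[s_0,1]\times[0,A]$.
\end{theorem}

\begin{proof}
Let $\mathcal H$ be the space of absolutely continuous functions on $[0,1]$ with
finite norm $\|f\|_{\mathcal H}=|f(1)|+\|f'\|_{L_2}$. With $y_i=Y_i/\sqrt T$ put
\[
 u_i^f=\sum_{j=n_0}^{i-1}f\Big(\frac{i-j}T\Big)y_j,\qquad
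 w_n^f=\sum_{i=n_0}^nu_i^fy_i .
\]
Their counterparts in the limit are $U^f(s)=\int_\gamma^sf(s-v)\,dX(v)$ and
$W^f(s)=\int_\gamma^sU^f\,dX$.

\emph{Step 1: a bound for all $f$.} Let $S_n=\sum_{i=1}^n\epsilon_i$, with $S_n=0$
for $n\le0$. Put $S_T^*=\max_{n\le T}|S_n|$,
$G_{Tk}=\max_{n\le T}|\sum_{i=1}^n\epsilon_iS_{i-k-1}|$ and
\[
 R_T=1+\frac{(S_T^*)^2+G_{T0}}T+\Big(T^{-3}\sum_{k=0}^TG_{Tk}^2\Big)^{1/2}.
\]
On $\{S_T^*\le x\sqrt T\}$ we may truncate the factors $S_{i-k-1}$ at $x\sqrt T$.
After truncation, Doob's inequality gives $EG_{Tk}^2\le4x^2\sigma^2T^2$. Hence
$R_T=O_P(1)$.

Let $Z_n(k)$ be the sum of $Y_iY_j$ over $n_0\le j<i\le n$ with $i-j\le k$. For
$\delta=0$ it equals
\[
 \sum_{i=n_0}^n\epsilon_iS_{i-1}-S_{n_0-1}\sum_{i=n_0}^{n\wedge(n_0+k)}\epsilon_i
 -\sum_{i=n_0+k+1}^n\epsilon_iS_{i-k-1}.
\]
The drift adds $O(\sqrt TS_T^*+T)$. Thus
$|Z_n(k)|\lesssim G_{T0}+G_{Tk}+(S_T^*)^2+T$, where $G_{TT}=0$. Now
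$Tw_n^f=f(1)Z_n(T)-\int_0^1f'(x)Z_n(\fl{Tx})\,dx$. Using the Cauchy--Schwarz
inequality here, and summation by parts for $u^f$, we obtain
\begin{equation}\label{apriori}
 \max_{n\le T}(|u_n^f|+|w_n^f|)\lesssim R_T\|f\|_{\mathcal H}
 \qquad\text{for all }f\in\mathcal H.
\end{equation}

\emph{Step 2: finitely many $f$.} Let $f(x)=e^{bx}$. By \eqref{fclt} and summation
by parts, $u^f_{\fl{Ts}}\Rightarrow U^f(s)$. The recursion
$u_{i+1}^f=e^{b/T}(u_i^f+y_i)$ gives
\[
 2w_n^f=(u_n^f+y_n)^2+(e^{-2b/T}-1)\sum_{i=n_0}^n(u_i^f)^2-\sum_{i=n_0}^ny_i^2.
\]
For $n=\fl{Ts}$ the right side converges weakly to
$U^f(s)^2-2b\int_\gamma^s(U^f)^2\,du-\sigma^2(s-\gamma)$, which is $2W^f(s)$ by
It\^o's formula. The convergence is joint for finitely many $b$.

Linear combinations of exponentials are dense in $\mathcal H$. The pair
$(U^f,W^f)$ is linear in $f$. It tends to zero uniformly in probability as
$\|f\|_{\mathcal H}\to0$, because
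$\|U^f\|_\infty\lesssim\|f\|_{\mathcal H}\|X\|_\infty$. By \eqref{apriori} and
approximation, $(u^f_{\fl{Ts}},w^f_{\fl{Ts}})\Rightarrow(U^f(s),W^f(s))$ jointly for
any finite set of $f\in\mathcal H$.

\emph{Step 3: uniformity in $\xi$.} The map $\xi\mapsto f_\xi=K(\xi\,\cdot)$ from
$[0,A]$ to $\mathcal H$ is continuous, since $K'$ is bounded and dilations are
continuous in $L_2$. So \eqref{apriori} yields asymptotic equicontinuity in $\xi$.
With Step 2, this gives weak convergence in $(s,\xi)$ for $f=f_\xi$, with a
continuous limit.

At $h=T/\xi$, the ratio $D_{\fl{Tu}}/T$ converges uniformly to $N_\xi(u)$, which is
bounded away from zero on $[s_0,1]\times[0,A]$. This settles the predictor and the
sum of its squares. The remaining sum is
$\sum_iY_i\hm_{h,-i}=\sum_i(T/D_i)(w_i^{f_\xi}-w_{i-1}^{f_\xi})$. By summation by
parts, it converges jointly with them to
\[
 \Big[\frac{W^{f_\xi}}{N_\xi}\Big]_{s_0}^s
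 +\int_{s_0}^s\frac{W^{f_\xi}(u)K(\xi(u-\gamma))}{N_\xi(u)^2}\,du
 =\int_{s_0}^sI_\xi\,dX.\qedhere
\]
\end{proof}

\begin{remark}
The limit in Steland (2012, Theorem 4.3) has no term corresponding to the first
integral in \eqref{limit}. In the proof of Theorem 4.1 there, a factor $T$ is lost
when the sum over $i$ is written as an integral. In fact $\hm_{h,-i}$ has order
$T^{-1/2}$, so $\sum_i\hm_{h,-i}^2$ has order one and must be retained.
\end{remark}

\subsection{The Criterion for Small Bandwidths}

Under (K2) put
\[
 D=\sum_{l\ge1}K(l/h),\qquad \kappa_h(k)=\sum_{l\ge1}K(l/h)K((l+k)/h),\qquad
 \rho(h)=\kappa_h(0)/D^2.
\]
We have $\fl hK(1)^2\le\kappa_h(0)\le K(0)D\le hK(0)\int K$. Hence
$D\asymp\kappa_h(0)\asymp h$ and $\rho(h)\asymp1/h$ for $1\le h<\infty$.

\begin{theorem}\label{th:small}
Under (E), (M) and (K2), for every $\eta>0$,
\[
 \lim_{c\downarrow0}\limsup_{T\to\infty}P\Big(\sup_{1\le h\le cT}\,
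 \sup_{s_0\le s\le1}\Big|\frac{C_{T,s}(h)}{\rho(h)}-\sigma^2(s-s_0)\Big|>\eta\Big)=0.
\]
\end{theorem}

\begin{proof}
The variables
\[
 \mathsf b=\int y\,\beta_T^*(cTy;Y)\,|\mu|(dy),\qquad
 \mathsf w=\int_0^\infty|K'(x)|\,\omega_T(cTx;Y)^2\,dx
\]
are negligible. To see this, split the integrals at $c^{-1/2}$ and use Theorem
\ref{th:beta} and \eqref{fclt}. Let $h\le cT$ and $J=[n_0,n]$. By (K2),
\begin{equation}\label{mix}
 \sum_{i\in J}Y_iU_i=\int y\,\beta_{hy}(Y_J)\,\mu(dy).
\end{equation}
As $D_i$ is nondecreasing, summation by parts gives
$|\sum_{i=n_1}^nY_i\hm_{h,-i}|\le2\mathsf b/D_{n_1}$.

Let $U_i'$ be $U_i$ computed from $Y_J$, so that $U_i'=U_i$ for $i\in J$. Expanding
the squares,
\[
 \sum_{i\ge n_0}(U_i')^2-\kappa_h(0)\|Y_J\|^2
 =2\sum_{l\ge1}K(l/h)\int_{y>l/h}(y-l/h)\,\beta_{hy-l}(Y_J)\,\mu(dy).
\]
The right side is at most $2D\mathsf b$ in modulus. For $l\ge1$, the identity
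$K(z)=\int_z^\infty|K'|$ gives
$|U_{n+l}'|\le\int_{l/h}^\infty|K'(x)|\,\omega_T(hx;Y)\,dx$, and hence
$(U_{n+l}')^2\le K(l/h)\mathsf w$. Therefore
\[
 \Big|\sum_{i\in J}U_i^2-\kappa_h(0)\|Y_J\|^2\Big|\le D(2\mathsf b+\mathsf w).
\]
For $i\ge n_1$ we have $0\le1-D_i/D\lesssim\int_{(n_1-n_0)/(cT)}^\infty K$, which
tends to zero as $T\to\infty$ and then $c\downarrow0$. Consequently the supremum
over $h$ and $s$ of $|TC_{T,s}(h)/\rho(h)-\sum_{i=n_1}^{\fl{Ts}}Y_i^2|$ is
negligible. The assertion follows from \eqref{fclt}.
\end{proof}

\subsection{The Cross-Validated Bandwidth Process}

To pass to the minimizer we need its uniqueness in the limit. The first step below
is the perturbation argument familiar for Gaussian processes, cf.\ Kim and Pollard
(1990, Lemma 2.6). The second step shows that the It\^o correction separates the
bandwidths.

\begin{lemma}\label{le:uni}
Assume (K2) and fix $s\in(s_0,1]$ and $A<\infty$. Almost surely, $\C(s,\cdot)$ has
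exactly one minimizer on $[0,A]$.
\end{lemma}

\begin{proof}
By the Cameron--Martin theorem and scaling we may assume $X=B$. Let $H_\xi$ be the
operator on $L_2[\gamma,s]$ with kernel
$1_{\{u\ge s_0,\,v<u\}}K(\xi(u-v))/N_\xi(u)$, and put
$\Gamma_\xi=H_\xi^*H_\xi-H_\xi-H_\xi^*$. Both are Lipschitz in $\xi\in[0,A]$ for the
Hilbert--Schmidt norm. If $\I_2$ denotes the double Wiener--It\^o integral of the
symmetrized kernel of an operator, then
\[
 \C(s,\xi)=\I_2(\Gamma_\xi)+\|H_\xi\|_{HS}^2.
\]

\emph{Step 1.} Let $g$ be a unit vector. Put $Z=\int g\,dB$,
$L_\xi(g)=\int\Gamma_\xi g\,dB$ and $a(\xi)=\langle\Gamma_\xi g,g\rangle$, choosing
$L_\xi(g)$ continuous in $\xi$ by Kolmogorov's criterion. Decomposing $\Gamma_\xi$
along $g$ and its orthogonal complement gives
\[
 \C(s,\xi)=c(\xi)+2Zd(\xi)+Z^2a(\xi),\qquad L_\xi(g)=d(\xi)+Za(\xi),
\]
with a continuous process $(c,d)$ independent of $Z$. Given $(c,d)$, the function
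$z\mapsto\min_\xi(c+2zd+z^2a)$ is locally Lipschitz, so it is almost surely
differentiable at $Z$. The parabola of any minimizer $\xi$ touches this function
from above at $Z$, with slope $2L_\xi(g)$. Hence, almost surely, all minimizers have
the same value of $L_\xi(g)$.

\emph{Step 2.} Let $(g_k)$ be the Haar basis of $L_2[\gamma,s]$, and let $\Pi_n$ be
the projection onto its first $2^n$ elements. By Step 1, almost surely all
minimizers share, for every $n$, the value of
\begin{equation}\label{euler}
 \sum_{k\le2^n}L_\xi(g_k)\int g_k\,dB
 =\I_2(\Gamma_\xi\Pi_n)+\operatorname{tr}(\Pi_n\Gamma_\xi\Pi_n).
\end{equation}
The processes $\I_2(\Gamma_\xi-\Gamma_\xi\Pi_n)$ tend to zero in $L_2$ for each
$\xi$, and their increments have second moments $\lesssim|\xi-\xi'|^2$, uniformly
in $n$. By Kolmogorov's tightness criterion they tend to zero uniformly in
probability, hence uniformly almost surely along a subsequence. Since $\Pi_n$
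averages over dyadic cells, and half of each diagonal square lies in $\{v<u\}$,
\[
 \operatorname{tr}(\Pi_n\Gamma_\xi\Pi_n)\to\|H_\xi\|_{HS}^2-q(\xi),\qquad
 q(\xi)=K(0)\int_{s_0}^s\frac{du}{N_\xi(u)},
\]
for every $\xi$. Along the subsequence, \eqref{euler} thus converges to
$\C(s,\xi)-q(\xi)$ for all $\xi$ simultaneously. So all minimizers have the same
value of $q$. By (K2), $z^{-1}\int_0^zK$ is strictly decreasing in $z$. Therefore
$q$ is strictly increasing, and the minimizer is unique.
\end{proof}

\begin{theorem}\label{th:main}
Assume (E), (M) and (K2), and let $s_0<s_1\le1$.
\begin{itemize}
\item[(i)] For each $s\in(s_0,1]$, almost surely $\C(s,\cdot)$ has a unique
minimizer $\xi^*(s)$ on $[0,\infty)$.
\item[(ii)] $\sup_{s_1\le s\le1}T/h_T^*(s)=O_P(1)$.
\item[(iii)] The finite-dimensional distributions of
$\big(T/h_T^*(s),\,\sqrt T\,\hm_{h_T^*(s),-\fl{Ts}}\big)$, $s\in(s_0,1]$, converge
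to those of $\big(\xi^*(s),I_{\xi^*(s)}(s)\big)$. Moreover, $T/h_T^*$ converges in
law to $\xi^*$ in $L_1[s_1,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $T\rho(T/\xi)\asymp\xi$, Theorem \ref{th:small} gives, for every real $x$,
\begin{equation}\label{coercive}
 \lim_{A\to\infty}\limsup_{T\to\infty}
 P\Big(\inf_{s\ge s_1}\ \inf_{A\le\xi\le T}\wC_T(s,\xi)<x\Big)=0.
\end{equation}
Theorem \ref{th:local} gives $\sup_s|\wC_T(s,0)|=O_P(1)$, and (ii) follows.

Apply the portmanteau theorem to the infimum over $[s_1,1]\times[A,A']$ and let
$A'\to\infty$. By \eqref{coercive}, $\inf_{s\ge s_1,\,\xi\ge A}\C(s,\xi)\to\infty$
in probability as $A\to\infty$, and almost surely by monotonicity. Lemma
\ref{le:uni} for $A=1,2,\dots$ now gives (i).

Any choice of minimizer over $[0,A]$ is continuous, for the supremum norm, at each
continuous function with a unique minimizer. Thus Theorem \ref{th:local} and Lemma
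\ref{le:uni} yield (iii) for the minimizers over $[0,A]$. For the $L_1$ statement,
note that by Fubini's theorem uniqueness holds almost surely for almost every $s$,
and use dominated convergence. Finally, by the first two paragraphs, the restricted
and unrestricted minimizers agree on $[s_1,1]$ with probability arbitrarily close
to one for large $A$, both for large $T$ and in the limit.
\end{proof}

\subsection{Sharpness of the Moment Condition}

\begin{theorem}\label{th:sharp}
Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing with $\psi(x)=o(\log_4x)$ as
$x\to\infty$. There are errors satisfying (E) and
$E\epsilon_1^2\psi(|\epsilon_1|)<\infty$ with the following property. For
$\delta=0$ and each $s\in(s_0,1]$ there is a sequence $T_k\to\infty$ such that, for
every kernel satisfying (K2),
\[
 \min_\xi\wC_{T_k}(s,\xi)\overset P\to-\infty\qquad\text{and}\qquad
 h_{T_k}^*(s)/T_k\overset P\to0.
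\]
\end{theorem}

\begin{proof}
We place fair signs at predictable times, in such a way that one bandwidth groups
them into clusters with unusually large sums.

\emph{Step 1: the clusters.} Let $N=2^m$, and let $g_1,\dots,g_N$ be independent
fair signs. Call a dyadic interval $I\subset\{1,\dots,N\}$ \emph{good} if
$(\sum_Ig_t)^2\ge\frac12|I|\log m$. The maximal good intervals and the remaining
singletons are the \emph{clusters}.

Let $I_0\subset\dots\subset I_m$ be the dyadic intervals containing a fixed point.
Then $I_j$ is good if the sum over $I_j\setminus I_{j-1}$ has modulus at least
$(2^{j-1}\log m)^{1/2}$ and its sign is not opposite to that of the sum over
$I_{j-1}$. By the Berry--Esseen theorem, given the signs in $I_{j-1}$, this has
probability at least $1-\Phi(\sqrt{\log m})-O(2^{-j/2})\ge m^{-2/3}$ for $j>m/2$
and large $m$. So the point lies in no good interval with probability at most
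$(1-m^{-2/3})^{m/2}\to0$. By Markov's inequality, good intervals cover at least
$N/2$ points with probability tending to one. Hence
\begin{equation}\label{large}
 P\big(\Sigma\ge\tfrac14N\log m\big)\to1,\qquad
 \Sigma=\sum_{\text{clusters }I}\Big(\sum_{t\in I}g_t\Big)^2.
\end{equation}

\emph{Step 2: the waiting times.} Let cut $t$ separate $t$ from $t+1$. On observing
$g_t$, delete all cuts in the interior of good intervals ending at $t$. Then, if
$t<N$, give cut $t$ the label $\ell_t$ midway between the largest deleted label
($0$ if there is none) and the smallest surviving label ($2^N$ if there is none).

Each deletion removes the most recent surviving cuts. By induction, the surviving
labels therefore decrease in $t$ and exceed all deleted labels. Also $\ell_t$ is a
multiple of $2^{N-t}$ in $(0,2^N)$ and depends only on $g_1,\dots,g_t$. At the end,
the surviving cuts are exactly those between clusters. Let $\ell^*$ be the largest
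deleted label at the end, or $0$ if there is none. Put
\[
 i_1=1,\qquad i_{t+1}=i_t+N^{4\ell_t},\qquad h=N^{4\ell^*+2},\qquad
 \bar h=N^{4\cdot2^N}.
\]
Then $i_N\le\bar h$ and $N^2\le h\le\bar h$. Moreover,
\begin{equation}\label{sep}
 |i_t-i_{t'}|\le h/N\ \text{ within a cluster},\qquad
 |i_t-i_{t'}|\ge Nh\ \text{ between clusters}.
\end{equation}
Choose a prime $p\in[N\bar h,2N\bar h]$, and note that $\log_4p\sim\log m$. A
\emph{burst} of amplitude $\alpha$ is the vector of length $p$ with entry
$\alpha g_t$ at position $i_t$, $t\le N$, and zeros elsewhere. Since the positions
are predictable, its entries are martingale differences.

\emph{Step 3: the stationary sequence.} For $m=m_k$ write $N_k$ and $p_k$, and put
$\eta_k=2^k/\log m_k$ and $\alpha_k^2=\eta_kp_k/N_k$. Let $m_k$ increase so fast
that the $p_k$ are distinct and
\[
 \psi(p_k)\le4^{-k}\log m_k,\qquad 2\alpha_{k-1}\le\alpha_k\le p_k/2.
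\]
Take phases $\phi_k$ uniform on $\Z/p_k\Z$ and fair signs $\zeta_{ki}$, $i\in\Z$,
all independent. Let $\epsilon^{(k)}$ consist of consecutive bursts of amplitude
$\alpha_k$ starting at the times congruent to $\phi_k$, where a sign needed at time
$i$ is $\zeta_{ki}$. Put $\epsilon=\sum_k\epsilon^{(k)}$.

As $P(\epsilon_i^{(k)}\ne0)=N_k/p_k$ is summable, finitely many terms are nonzero at
each time. If $k$ is the largest index among them, then
$|\epsilon_i|\le2\alpha_k\le p_k$. Hence
\[
 E\epsilon_1^2\psi(|\epsilon_1|)\le4\sum_k\eta_k\psi(p_k)\le4\sum_k2^{-k}<\infty.
\]
The $\epsilon_i$ are martingale differences with variance $\sum_k\eta_k$. They form
a factor of the product of the ergodic rotation on $\prod_k\Z/p_k\Z$ and a
Bernoulli shift. This product is ergodic, so (E) holds.

\emph{Step 4: the criterion for one burst.} Drop the index $k$ and take
$T=\lceil3p/(s-s_0)\rceil$. Then $[n_1,\fl{Ts}]$ contains a complete burst of
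$\epsilon^{(k)}$. Let $b$ be the first one, extended by zeros. Let $i_t$ now denote
its positions in time, and let $h$ be its bandwidth from Step 2. Note that
$N^2\le h\le T/N$. Define $H_{ij}=K((i-j)/h)/D_i$ for $n_1\le i\le\fl{Ts}$,
$n_0\le j<i$, and $H_{ij}=0$ otherwise. Then
\[
 \wC_T(s,T/h)=F(\epsilon),\qquad F(y)=\|Hy\|^2-2\langle y,Hy\rangle.
\]
Let $d=|i_t-i_{t'}|$, and let $\chi$ indicate that $t$ and $t'$ lie in the same
cluster. By \eqref{sep}, Lipschitz continuity and $K(x)=O(1/x)$,
\[
 K(d/h)=\chi K(0)+O(1/N),\qquad \kappa_h(d)=\chi\kappa_h(0)+O(h/N).
\]
Also $0\le D_{i_t}-D_{i_1}\le\bar hK((n_1-n_0)/h)=O(h/N)$ and
$\|Hb\|^2\le D_{i_1}^{-2}\alpha^2\sum_{t,t'}g_tg_{t'}\kappa_h(|i_t-i_{t'}|)$.
Summing the errors over the $N^2$ pairs, and using $N\alpha^2\le T$, we get
\[
 F(b)\le\Big(\frac{\kappa_h(0)}{D_{i_1}^2}-\frac{K(0)}{D_{i_1}}\Big)\alpha^2\Sigma
 +O(T/h).
\]
Uniformly in $N^2\le h\le T/N$ we have $D_{i_1}/h\to\int K$ and
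$\kappa_h(0)/h\to\int K^2<K(0)\int K$. By \eqref{large},
$\alpha^2\Sigma\ge2^{k-2}p$ with probability tending to one. It follows that
$hF(b)/T\to-\infty$ in probability.

\emph{Step 5: the remaining errors.} Put $e=\epsilon-b$. Condition on $\phi_k$ and
on the signs $\zeta_{ki}$ in the period of $b$, and denote conditional expectation
by $E'$. Then $b$ and $h$ are fixed, and $e$ is a martingale difference sequence
with $E'\|e\|^2\lesssim T$. The entries of $H$ are $O(1/h)$ and its column sums are
$O(1)$. Thus $E'\|He\|^2\lesssim T/h$.

For every integer $r$ we have $E'V_r(e)=E'\|e\|^2$. So \eqref{d1} and Doob's
inequality give $E'\max_J|\beta_r(e_J)|\lesssim T$, uniformly in $r>0$. By
\eqref{mix} for $e$ and summation by parts, $E'|\langle e,He\rangle|\lesssim T/h$.

Finally,
\[
 F(b+e)-F(b)-F(e)=2\langle H^\top Hb-Hb-H^\top b,\,e\rangle.
\]
Every row and column of $H$ is monotone on its support. Summation by parts bounds
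the entries of $Hb$ and $H^\top b$, and then those of $H^\top Hb$, by a constant
times $\omega_T(T;b)/h=O_P(\sqrt T/h)$. The cross term is therefore $O_P(T/h)$.

Altogether $F(\epsilon)=F(b)+O_P(T/h)$, so $F(\epsilon)\to-\infty$ in probability.
On the other hand, Theorem \ref{th:local} gives
$\min_{\xi\le A}\wC_T(s,\xi)=O_P(1)$ for every $A$. Hence
$\xi_{T_k}^*(s)\to\infty$ in probability.
\end{proof}

\section{AN ANSCOMBE-TYPE THEOREM FOR RANDOM TIME HORIZONS}

Let $\{\tau_a:a>0\}$ be positive integer-valued random variables, and evaluate all
statistics at $T=\tau_a$. Following Anscombe (1952), Steland (2012) assumed that
$\tau_a/a$ tends to a constant. A random limit was allowed there only for horizons
independent of the data. When the convergence is in probability, independence is
not needed. We use the classical method of R\'enyi mixing and random change of
time, cf.\ Billingsley (1968, Section 17).

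\begin{theorem}
Suppose that $\tau_a/a\to\Lambda$ in probability as $a\to\infty$, where
$0<\Lambda<\infty$ almost surely. Then Theorems \ref{th:local}, \ref{th:small} and
\ref{th:main} hold with $T=\tau_a$, under their respective assumptions and with the
same limits.
\end{theorem}

\begin{proof}
The proofs of those theorems use three probabilistic facts about the sample:
\eqref{fclt}, $R_T=O_P(1)$ and, under (M), the negligibility of
$\beta_T^*(cT;\epsilon)$. All further estimates, including those in the last
paragraph of the proof of Theorem \ref{th:beta}, hold path by path. We check the
three facts for $T=\tau_a$.

For large $x$ and $a$, the event $\{a/x\le\tau_a\le ax\}$ has probability close to
one. Both $T^{3/2}R_T$ and $\beta_T^*(cT;\epsilon)$ are nondecreasing in $T$.
Comparison with the deterministic horizon $\lceil ax\rceil$ gives the last two
facts. The second part of \eqref{fclt} holds almost surely as $T\to\infty$, so it
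carries over as well.

For the first part put $B_a(u)=S_{\fl{au}}/(\sigma\sqrt a)$, $u\ge0$. Let
$G\in\F_m$ with $P(G)>0$. Under $P(\cdot|G)$, the $\epsilon_i$, $i>m$, are
martingale differences with unchanged conditional moments. By the ergodic theorem,
their averaged conditional variances tend to $\sigma^2$ and the conditional
Lindeberg condition holds. So $B_a\Rightarrow B$ on compact intervals under
$P(\cdot|G)$. Conditioning a density on $\sigma(\epsilon_i:i\in\Z)$ and
approximating it in $L_1$ extends this to every probability measure that is
absolutely continuous with respect to $P$. Thus
$(B_a,\tau_a/a)\Rightarrow(B,\Lambda)$ with $B$ independent of $\Lambda$. By the
continuous mapping theorem,
\[
 \frac{S_{\fl{\tau_au}}}{\sigma\sqrt{\tau_a}}
 =\sqrt{a/\tau_a}\,B_a(u\tau_a/a)\Rightarrow\Lambda^{-1/2}B(\Lambda u).
\]
The limit is a standard Brownian motion. The Riemann sums of $\delta$ converge
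because $\tau_a\to\infty$ in probability. This proves \eqref{fclt} for $T=\tau_a$.
\end{proof}

\begin{remark}
In contrast to Steland (2012, Theorem 5.2), no time change by $\Lambda$ appears in
the limit. The starting points $n_0$, $n_1$ and the bandwidth $T/\xi$ are rescaled
together with the horizon. Already for $\tau_a=\lceil\lambda a\rceil$ the stopped
processes merely reindex the original sequence, and so have the same limit.
\end{remark}

\section*{REFERENCES}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Anscombe, F. J. (1952). Large-sample theory of sequential estimation.
\emph{Proc. Cambridge Philos. Soc.} 48, 600--607.

Benhenni, K., Girard, D. and Louhichi, S. (2020). On bandwidth selection problems
in nonparametric trend estimation under martingale difference errors.
arXiv:2003.10164.

Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.

Giraitis, L., Kapetanios, G. and Price, S. (2013). Adaptive forecasting in the
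presence of recent and ongoing structural change. \emph{J. Econometrics} 177,
153--170.

Hall, P. and Heyde, C. C. (1980). \emph{Martingale Limit Theory and Its
Application}. Academic Press.

Hart, J. D. and Yi, S. (1998). One-sided cross-validation.
\emph{J. Amer. Statist. Assoc.} 93, 620--631.

Hirano, K. and Wright, J. H. (2022). Analyzing cross-validation for forecasting
with structural instability. \emph{J. Econometrics} 226, 139--154.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. \emph{Ann. Statist.} 18,
191--219.

Monroe, I. (1976). Almost sure convergence of the quadratic variation of
martingales: a counterexample. \emph{Ann. Probab.} 4, 133--138.

Steland, A. (2010). Sequential data-adaptive bandwidth selection by
cross-validation for nonparametric prediction. arXiv:1010.6202.

Steland, A. (2012). Sequential cross-validated bandwidth selection under dependence
and Anscombe-type extensions to random time horizons. arXiv:1205.6741.

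Taylor, S. J. (1972). Exact asymptotic estimates of Brownian path variation.
\emph{Duke Math. J.} 39, 219--241.\par}

\end{document}
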